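# WHEN DESIGNS REFEREE EACH OTHER: LEARNING TO RANDOMIZE WITHOUT BREAKING THE BLIND

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial that runs in cohorts can use earlier outcomes to choose a more precise randomization design. We ask what this costs when the party choosing the design may never see who was treated. Under equal allocation, the bias from scoring one design on another's unlabelled outcomes is symmetric in the two designs, so it cancels when they score each other. For $H$ designs with covariance at most $2I$ and $T$ cohorts of size $n$, this gives a blind learner with regret $O(\sqrt{HT}/n)$ and no independently randomized reference cohorts. The previous guarantee had order $T^{2/3}(\log H)^{1/3}/n$. We prove a matching lower bound for large cohorts and $T\ge4H^4$: a blind learner can face a full $H$-armed bandit problem even though it sees every outcome. This cost disappears in two cases. For matched and blocked designs, a blind learner attains $O(\sqrt{T\log H}/n)$, which would be optimal even if both potential outcomes were revealed. For arbitrary designs, that rate needs only one extra bit per cohort, saying whether two chosen patients share an arm. Under unequal allocation, blind comparison is impossible.

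## 1 Introduction

Matching, blocking and rerandomization can all treat each patient with probability one half and still differ greatly in precision. Suppose a sponsor enrols a double-blind trial one site at a time. A steering committee chooses each site's design from a protocol list, and an independent centre draws the assignment and keeps it sealed. The committee sees every completed outcome but no treatment label. It would like its later choices to benefit from the earlier sites.

Several methods learn a design from earlier outcomes (Tabord-Meehan, 2023; Kapelner & Krieger, 2023; Husar & Volfovsky, 2026; Zhang et al., 2026), typically by fitting models that use the labels. Anonymous (2027), which we call the CRL paper, showed that risk differences between centered designs are unbiasedly estimable from a *reference cohort* assigned by independent coin flips. Occasional reference cohorts then give regret of order $T^{2/3}$. That paper does not discuss blinding, but its design score never reads the assignment.

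The difficulty lies in the other cohorts. Under a correlated design the score is biased and can reverse a ranking. The available correction reweights each pair of patients according to their two assignments, which the committee cannot see. So *can a blind committee learn from the designs it actually wants to run, and how much precision does the blind cost?*

The starting point is a symmetry. Write $r_h$ for the risk of design $h$, $s_h$ for its score, and $\mathbb E_g$ for expectation when design $g$ is deployed. Then

$$r_h-r_g=\mathbb E_g\,s_h-\mathbb E_h\,s_g. \tag{1}$$

Both expectations are biased, by the same amount. The identity removes the reference cohorts, but it requires deploying a design in order to assess it. Our main theorem shows that no cleverer use of the outcomes avoids the resulting cost. Table 1 lists the rates.

**Table 1: The price of blinding.** Entries are $n$ times the minimax regret, in the worst case over $n$ and over libraries with covariances at most $2I$.

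| Learner sees | Setting | Rate |
|---|---|---|
| Outcomes only | $T\ge4H^4$ | $\Theta(\sqrt{HT})$ |
| Design scores only | all $H$, $T\ge256$ | $\min\{\sqrt{HT},T^{2/3}\}$, within $O((\log H)^{1/3})$ |
| Outcomes only | matched or blocked designs, large $T$ | $\Theta(\sqrt{T\log H})$ |
| Outcomes and one bit per cohort | large $T$ | $\Theta(\sqrt{T\log H})$ |

We make three contributions. **(i) Blind estimability:** we characterize the quadratic risks estimable without labels and show that equal allocation is essential (Theorems 3.1 and 3.2, Proposition 3.3). **(ii) Optimal blind learning:** we give two learners that need no reference cohorts, and a matching lower bound (Theorems 4.1, 4.2 and 5.1). **(iii) Minimal unblinding:** one bit per cohort reduces the dependence on the library from $H$ to $\log H$ (Theorem 6.1).

Section 2 sets up the problem and Sections 3 to 6 state the results. Section 7 says what remains open. Related work and all proofs are in the appendix.

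## 2 The blinded decision problem

Cohort $t\le T$ has treated and control potential outcomes $a_t,b_t\in[-1,1]^n$, fixed in advance. We suppress $t$ where possible. Put $\mu=(a+b)/2$ and $\delta=(a-b)/2$, which are half the vectors so named in the CRL paper. An assignment $Z\in\{-1,1\}^n$ produces outcomes

$$Y=\mu+Z\odot\delta .$$

The library consists of $H\ge2$ known designs $D_{t1},\dots,D_{tH}$ with $\mathbb EZ=0$ and covariances $\Sigma_{th}$. They are fixed in advance but may depend on cohort covariates, so a label $h$ can stand for a contextual policy. Index $0$ denotes independent assignment. The estimator $\widehat\tau=2Z^\top Y/n$ has mean squared error $4r_h$ under design $h$. The risk and its score are

$$r_h=\mu^\top\Sigma_h\mu/n^2,\qquad s_h(Y)=Y^\top\Sigma_hY/n^2 .$$

In round $t$ the learner chooses $g_t\in\{0,\dots,H\}$, and the centre draws a fresh $Z_t\sim D_{tg_t}$. A **blind** learner then sees $Y_t$ only. A **score-based** learner is a blind learner that sees only $(s_{th}(Y_t))_h$ whenever $g_t\ne0$. Regret is

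$$\mathcal R_T=\mathbb E\sum_{t}r_{tg_t}-\min_{1\le h\le H}\sum_t r_{th}.$$

Restricting the learner to a protocol list is part of blinding. A learner free to request the uniform law on $\{z,-z\}$ would know the two arms.

Two scales appear in the bounds:

$$\rho=\max_{t,h}\max_{y\in[-1,1]^n}s_{th}(y),\qquad \sigma=\max_{t,h}\frac1{n^2}\sum_{i,j}|\Sigma_{th,ij}|.$$

Thus $\rho$ is the worst-case risk, and $\rho\le2/n$ if every $\Sigma_{th}\preceq2I$. The identity $\|\Sigma_h\|_F^2=\mathbb E_h[Z^\top\Sigma_hZ]$ and Cauchy–Schwarz give

$$1/n\le\|\Sigma_h\|_F^2/n^2\le\rho\le\sigma\le\sqrt\rho . \tag{2}$$

**Example 2.1 (Running steering committee).** *Each candidate partitions a site into blocks of even size and, independently in each block, treats a uniformly random half. Matched pairs and complete randomization are special cases. Every row of $\Sigma_h$ has absolute sum two, so $\sigma=2/n$.*

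Assignments are fresh and centered, so the pooled effect estimate is unbiased and its excess mean squared error is $4\mathcal R_T/T^2$ (CRL paper, Theorem 6.1). Blinding adds a familiar benefit (Posch & Proschan, 2012). Under the sharp null $a_t=b_t$, the chosen designs do not depend on the assignments. A randomization test that treats them as prespecified is therefore exact.

## 3 Step 1: When blind comparison is estimable

We first examine the bias of a score computed on another design's outcomes.

**Theorem 3.1 (Reciprocity).** *For centered designs $g,h$,*

$$\mathbb E_g\,s_h=r_h+B_{gh},\qquad B_{gh}=\delta^\top(\Sigma_g\circ\Sigma_h)\delta/n^2=B_{hg}. \tag{3}$$

*Hence (1) holds for every population.*

The bias formula is the calculation behind Proposition 3.3 of the CRL paper. What we add is the use of its symmetry. In that paper's two-unit example, the common-sign design $+$ is worse than independence by $1/32$, yet its own data report $-1/4$. Reciprocity gives $\mathbb E_0s_+-\mathbb E_+s_0=11/32-10/32$, the correct value.

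**Theorem 3.2 (Blind estimability).** *Draw $g$ from a known distribution with finite support $\mathcal H$, and then draw $Z\sim D_g$. Let $A$ be symmetric. Some statistic of $(g,Y)$ is unbiased for $\mu^\top A\mu$ on every population if and only if, whenever $A_{ij}\neq0$, the function $g\mapsto\Sigma_{g,ij}$ on $\mathcal H$ is not a nonzero constant.*

For a single design the condition reads $A\circ\Sigma_g=0$. Taking $A=\Sigma_g-I$ shows that no correlated design can blindly estimate its own gain over independence. With two designs, the condition always holds for their difference.

**Proposition 3.3 (Equal allocation is necessary).** *Suppose two designs treat every unit with the same probability in $(0,1)\setminus\{1/2\}$ and have different covariances. There are two distributions of populations that give the same law of $Y$ under both designs, but order the designs' average Horvitz–Thompson risks oppositely. Every blind learner choosing between the two designs has worst-case regret $\Omega(T)$.*

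The committee can therefore learn in a 1:1 trial, but in general it cannot in a 2:1 trial.

## 4 Step 2: Learning without reference cohorts

Algorithm 1 applies (1) with $g$ drawn from the learner's current mixture. Each design is scored on the current cohort, and the deployed design also scores the mixture in return.

**Algorithm 1: Reciprocal learning.** Set $\eta=1/(\rho\sqrt{2T})$ and $\widehat L=0\in\mathbb R^H$. In each round:

1. Let $q$ minimize $\eta\langle q,\widehat L\rangle-2\sum_h\sqrt{q_h}$ over the simplex.
2. Deploy $g\sim q$, observe $Y$, and put $\bar s=\sum_fq_fs_f(Y)$.
3. Add to each $\widehat L_h$ the estimate

$$\widehat\ell_h=s_h(Y)+\frac{\mathbf 1\{g=h\}}{q_h}(\rho-\bar s).$$

**Theorem 4.1 (Blind regret for any library).** *Algorithm 1 is score-based and has $\mathcal R_T\le6\rho\sqrt{HT}$. A version that uses $M$ simulated assignments per design and round, and no covariance matrices, has $\mathcal R_T\le12\rho\sqrt{HT}+2Te^{-M\rho/3}$.*

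A learner that sees all of $Y$ can do more. Since $\mathbb E_g[Y_iY_j]=\mu_i\mu_j+\Sigma_{g,ij}\delta_i\delta_j$, regressing $Y_iY_j$ on the deployed correlation estimates the bias pair by pair. The next learner uses reciprocity along the few directions where these regression errors accumulate, and regression elsewhere.

**Theorem 4.2 (Logarithmic dependence on the library).** *There is a blind learner that uses no reference cohorts and has*

$$\mathcal R_T\le7\sqrt{\rho\sigma T\log H}\le7n^{1/4}\rho\sqrt{T\log H}.$$

In Example 2.1 the regret is at most $14\sqrt{T\log H}/n$, whatever the blocks are. Proposition 6.2 shows that this order is optimal even with full information.

## 5 Step 3: Blinding can force bandit regret

Theorem 4.2 might suggest that $\sqrt{HT}$ is an artifact of Algorithm 1. For general libraries it is unavoidable.

**Theorem 5.1 (Price of blinding).** *In each case below there is a time-invariant library of $H$ sign-symmetric designs with $\Sigma_h\preceq2I$ such that every learner of the stated type has*

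$$\mathcal R_T\ge\frac{\sqrt{HT}}{200\,n}$$

*on some sequence of populations with outcomes in $\{-1,1\}$. The learner may use reference cohorts.*

*(a) Blind learners, $T\ge4H^4$, and $n$ any sufficiently large power of two.*

*(b) Blind learners, $T\ge(2H)^{13}$, and $n\ge2(2H)^{24}$ any power of two.*

*(c) Score-based learners, $T\ge32H^3$, and $n$ any sufficiently large power of two.*

**Why seeing every outcome does not help.** The construction perturbs the population distribution so that one design becomes slightly better. This perturbation also changes the outcome law under the other designs, by the same amount in $L^2$. Quadratic forms over $\mathbb F_2$ concentrate those other changes on a small set of outcome vectors. We then make that set common among cohorts with no treatment effect, which masks the changes. Only the change under the favoured design remains easy to detect.

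Let $V^{\rm blind}$ and $V^{\rm score}$ denote $n$ times the minimax regret for the two types of learner, in the worst case over $n$ and over libraries with $\Sigma_{th}\preceq2I$.

**Corollary 5.2 (All library sizes).** *There is a universal $c>0$ such that, for $H\ge2$ and $T\ge256$,*

$$V^{\rm blind}\ge c\min\{\sqrt{HT},T^{5/8}\},\qquad V^{\rm score}\ge c\min\{\sqrt{HT},T^{2/3}\},$$

$$V^{\rm blind}\le V^{\rm score}\le\min\{12\sqrt{HT},\,4T^{2/3}(\log H)^{1/3}\}.$$

This settles when a score-based learner should use reference cohorts. Reciprocity is optimal for $H\lesssim T^{1/3}$. For larger libraries, the CRL paper's reference scheme is optimal up to its logarithmic factor. Moreover, no blind learner achieves $\sqrt T\,\mathrm{polylog}(H)/n$ uniformly over libraries.

## 6 Step 4: One bit restores the full-information rate

Now let the committee name two patients before each cohort is assigned. The centre later says whether they were in the same arm, without saying which arm.

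**Theorem 6.1 (One-bit unblinding).** *For every library, a learner that sees $Y_t$ and one product $Z_{ti}Z_{tj}$ per cohort can achieve $\mathcal R_T\le8\rho\sqrt{T\log H}$ without reference cohorts.*

One pair suffices because the bias (3) is a sum over pairs whose total weight is at most $\rho$, by (2). The learner samples a pair with probability proportional to its squared correlation.

**Proposition 6.2 (Full-information benchmark).** *If $n>H$ is a power of two, there are $H$ matched-pair designs for which every learner has worst-case regret at least $c\sqrt{T\log H}/n$ for all large $T$, with $c>0$ universal. This holds even if $a_t$ and $b_t$ are revealed after each round.*

On the libraries of Theorem 5.1(a,b), a fully blind committee thus needs at least order $H/\log H$ times as many cohorts as a one-bit committee to guarantee the same small average regret.

## 7 Discussion

A 1:1 trial can learn its design without labels and without reference cohorts. For matched and blocked libraries, blinding changes the minimax regret by at most a constant factor. For general libraries it replaces $\log H$ by $H$, and one bit per cohort undoes the change.

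Three questions remain open. When $H\gg T^{1/4}$, our bounds for unrestricted blind learners do not match, and the worst-case exponent of $T$ lies between $5/8$ and $2/3$. The worst-case cost of blinding is polynomial in $n$, but Theorems 4.2 and 5.1(b) only place its exponent between $1/48$ and $1/4$. Finally, the hard designs are algebraic. We do not know whether rerandomization libraries can be equally hard.

## References

Anonymous. When comparison is easier than evaluation: Learning better randomization designs. Submitted to ICLR, 2027.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32, 2002.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Math. Oper. Res.*, 39, 2014.

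S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

A. L. Gould and W. J. Shih. Sample size re-estimation without unblinding for normally distributed outcomes with unknown variance. *Commun. Stat. Theory Methods*, 21, 1992.

K. Husar and A. Volfovsky. DARTS: Targeting prognostic covariates in budget-constrained sequential experiments. arXiv:2605.06608, 2026.

A. Kapelner and A. Krieger. A matching procedure for sequential experiments that iteratively learns which covariates improve power. *Biometrics*, 79, 2023.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

M. Posch and M. Proschan. Unplanned adaptations before breaking the blind. *Stat. Med.*, 31, 2012.

O. Rothaus. On "bent" functions. *J. Combin. Theory A*, 20, 1976.

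M. Tabord-Meehan. Stratification trees for adaptive randomisation in randomised controlled trials. *Rev. Econ. Stud.*, 90, 2023.

E. van der Meulen. Are we really that blind? *J. Biopharm. Stat.*, 15, 2005.

S. Wang, W. Zhang, L. Yang, and K. Li. Adaptive sampling of costly outcomes in randomized clinical trials. arXiv:2609.36387, 2026.

B. Xing and J. Ganju. A method to estimate the variance of an endpoint from an on-going blinded trial. *Stat. Med.*, 24, 2005.

S. Zhang, W. Ma, and J. Xin. Two-stage randomization with a learned balancing score: Efficiency and robust inference. arXiv:2611.36996, 2026.

## A Relation to existing paradigms

**Learning a design.** The CRL paper is the closest work. The risk, the score, scoring by simulated assignments, and inverse weighting of pair cells are all taken from it. It proves no regret lower bound. Among recent alternatives, Husar & Volfovsky (2026) select covariates by regression on control units, and Zhang et al. (2026) fit a separate regression in each arm. Both need labels.

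**Blinded adaptation.** Blinded sample-size re-estimation is classical (Gould & Shih, 1992). Xing & Ganju (2005) and van der Meulen (2005) use known block structure to extract variances and effect sizes from blinded data. They are the precedent for our use of design correlations in place of labels. Wang et al. (2026) quantify a cost of withholding labels when choosing which outcomes to measure. These works do not compare randomization laws.

**Learning from partial feedback.** Identity (1) is a local observability property in the sense of Bartók et al. (2014), whose theory explains a $\sqrt T$ rate for a fixed finite game. Our concern is also the dependence on $H$ and $n$. The regularizer in Algorithm 1 comes from Audibert & Bubeck (2009). The exploration in Theorem 4.2 adapts optimal-design arguments (Kiefer & Wolfowitz, 1960; Bubeck et al., 2012). The lower bound uses bent functions (Rothaus, 1976) and ends with the change of measure of Auer et al. (2002).

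## B Proofs for blind comparisons

For an ordered pair $e=(i,j)$ and a vector $y$, write $y_e=y_iy_j$.

**Proof of Theorem 3.1.** Centering gives

$$\mathbb E_gY_e=\mu_e+\Sigma_{g,e}\delta_e. \tag{4}$$

Multiply by $\Sigma_{h,e}/n^2$ and sum over $e$. □

**Proof of Theorem 3.2.** Let $p$ be the law of $g$. Under the condition, for each $e$ with $A_e\ne0$ there are real weights with $\sum_gc_{ge}=1$ and $\sum_gc_{ge}\Sigma_{g,e}=0$. By (4), $\sum_eA_ec_{ge}Y_e/p_g$ is unbiased.

Conversely, suppose $A_{ij}\neq0$ and $\Sigma_{g,ij}=c\ne0$ on $\mathcal H$. Set the outcomes of all other units to zero. It suffices to find two finitely supported priors with the same law of $(g,Y)$ and different mean targets.

If $i=j$, compare $a_i=b_i$ equal to a fair sign with $a_i=-b_i=1$. In both cases $Y_i$ is a fair sign, while the targets are $A_{ii}$ and $0$.

If $i\ne j$, start from the uniform law of $(a_i,b_i,a_j,b_j)$ on $\{-1,1\}^4$. Under it, $(\mu_i,\delta_i)$ and $(\mu_j,\delta_j)$ are independent and uniform on $\{(\pm1,0),(0,\pm1)\}$. Tilt this law by the density $1+\theta(\delta_i\delta_j-c\mu_i\mu_j)$, with $\theta=\pm1/2$. Each unit's marginal is unchanged, and

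$$\mathbb E\mu_i\mu_j=-c\theta/4,\qquad \mathbb E\delta_i\delta_j=\theta/4 .$$

By (4), $(Y_i,Y_j)$ is uniform on $\{-1,1\}^2$ for every $g$ and both values of $\theta$. The mean target is $(A_{ii}+A_{jj}-A_{ij}c\theta)/2$, which depends on $\theta$. □

**Proof of Proposition 3.3.** Let $\mathbb EZ_i=\beta\ne0$ and $C_h=\mathrm{Cov}_h(Z)$. The Horvitz–Thompson risk is a positive multiple of $\nu^\top C_h\nu$, where $\nu=\mu-\beta\delta$, and the multiple does not depend on $h$. The two covariances have equal diagonals, so they differ at some $i\neq j$.

Use the preceding construction with density $1+\theta\mu_i(\delta_j-\beta\mu_j)$ and $\theta=\pm1$. Then

$$\mathbb E\mu_i\delta_j=\theta/4,\qquad \mathbb E\mu_i\mu_j=-\beta\theta/4,\qquad \mathbb E\delta_i\mu_j=\mathbb E\delta_i\delta_j=0.$$

Hence $\mathbb EY_iY_j=0$, and $(Y_i,Y_j)$ is uniform under either design. But $\mathbb E\nu_i\nu_j=-\beta\theta/2$, so the mean risk difference is a nonzero multiple of $\theta$.

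With independent cohorts from this prior, the law of the learner's choices does not depend on $\theta$. For one value of $\theta$, it picks the worse design at least $T/2$ times in expectation. □

## C Proofs for learning

We use two standard pathwise inequalities (see Lattimore & Szepesvári, 2020, Chapters 11 and 28). If $\widehat\ell_t\ge0$ and $q_t$ is chosen as in Algorithm 1, then for every $h$,

$$\sum_t\big(\langle q_t,\widehat\ell_t\rangle-\widehat\ell_{th}\big)\le\frac{2\sqrt H}\eta+\eta\sum_{t,f}q_{tf}^{3/2}\widehat\ell_{tf}^{\,2}. \tag{5}$$

If $\eta\widehat\ell_t\ge-1$ and $q_{th}\propto\exp(-\eta\sum_{t'<t}\widehat\ell_{t'h})$, then

$$\sum_t\big(\langle q_t,\widehat\ell_t\rangle-\widehat\ell_{th}\big)\le\frac{\log H}\eta+\eta\sum_{t,f}q_{tf}\widehat\ell_{tf}^{\,2}. \tag{6}$$

Call an estimate *valid* if its mean given the past is $r_{th}$ plus a term independent of $h$. For valid estimates, the left sides have expectation $\mathbb E\sum_t(\langle q_t,r_t\rangle-r_{th})$.

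Below we condition on the past. In each case $q$ has full support. Put $R=\sum_hq_h\Sigma_h$, and let $\mathcal I$ be the set of pairs $e$ for which $\Sigma_{h,e}$ is not constant in $h$.

**Proof of Theorem 4.1.** The estimates are nonnegative because $0\le s_h\le\rho$. They are valid because, by (3),

$$\mathbb E\widehat\ell_h=r_h+\sum_gq_gB_{gh}+\rho-\sum_fq_f(r_f+B_{hf})=r_h+\rho-\langle q,r\rangle .$$

Also $\mathbb E\widehat\ell_h^{\,2}\le\rho^2(3+1/q_h)\le4\rho^2/q_h$. Since $\sum_h\sqrt{q_h}\le\sqrt H$, inequality (5) gives

$$\mathcal R_T\le2\sqrt H/\eta+4\eta\rho^2T\sqrt H=4\sqrt2\,\rho\sqrt{HT}.$$

For the second claim, replace $\rho$ by $2\rho$ in the algorithm. Replace $s_h$ by the average of $(Y^\top Z')^2/n^2$ over $M$ fresh draws $Z'\sim D_h$, truncated at $2\rho$. Given $Y$, the summands lie in $[0,1]$ and have mean $s_h\le\rho$. By the Chernoff bound, truncation lowers the mean by at most $e^{-M\rho/3}$. Each $\mathbb E\widehat\ell_h$ moves by at most that amount, which adds at most $2Te^{-M\rho/3}$ to the regret. □

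**Proof of Theorem 4.2.** Use exponential weights with $\eta=\sqrt{\log H/(10\rho\sigma T)}$, and put $\gamma=2\eta\sigma$. If $\gamma>1/2$, the claimed bound exceeds the trivial bound $\rho T$. So assume $\gamma\le1/2$.

*Exploration.* Let $w_e=|R_e|/n^2$, so that $\sum_ew_e\le\sigma$. For a distribution $\nu$ on the library, put $p=(1-\gamma)q+\gamma\nu$. Let $\bar\Sigma_e$ and $v_e$ be the mean and variance of $\Sigma_{g,e}$ under $g\sim p$. Then $v_e>0$ on $\mathcal I$. Choose $\nu$ to maximize the continuous concave function $\sum_{e\in\mathcal I}w_e\log v_e$, and define

$$u_e(h)=\frac{\Sigma_{h,e}-\bar\Sigma_e}{\sqrt{v_e}},\qquad \Gamma(h,g)=\sum_{e\in\mathcal I}w_eu_e(h)u_e(g).$$

Note that $\sum_gp_g\Gamma(g,g)\le\sigma$. Moving $\nu$ towards the point mass at $h$ changes the objective at rate $\gamma\{\Gamma(h,h)-\sum_g\nu_g\Gamma(g,g)\}$. This rate is nonpositive at the maximum, and $\nu\le p/\gamma$. Therefore

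$$\Gamma(h,h)\le\sigma/\gamma\quad\text{for every }h. \tag{7}$$

*The estimate.* Identify a kernel with an operator on $L^2(p)$ through $(\Gamma f)(h)=\sum_gp_g\Gamma(h,g)f(g)$. Then $\Gamma$ is positive semidefinite, annihilates constants, and has trace at most $\sigma$. Put $K=\Gamma(\Gamma+\rho I)^{-1}$ and $J=I-K$. Comparing eigenvalues gives

$$0\preceq K\preceq\Gamma/\rho,\qquad K^2\preceq\Gamma/(4\rho),\qquad J\Gamma J\preceq\Gamma,\qquad J\Gamma J\preceq(\rho/4)I. \tag{8}$$

Deploy $g\sim p$, put $\bar s=Y^\top RY/n^2$, and use

$$\widehat\ell_h=\frac{q_g}{p_g}s_h(Y)-K(h,g)\,\bar s-X(h),\qquad X=\sum_{e\in\mathcal I}\frac{R_e}{n^2}\,Y_e\,u_e(g)\,Ju_e .$$

*Validity.* Let $b=n^{-2}\sum_{e\in\mathcal I}R_e\delta_e\sqrt{v_e}\,u_e$. Then $\sum_fq_fB_{fh}$ equals $b(h)$ up to a term independent of $h$. We take the three terms in turn.

- The first has mean $r_h+b(h)$ plus a constant.
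- By symmetry of $B$, $\mathbb E[\bar s\mid g]$ is $b(g)$ plus a constant. Since $K$ annihilates constants, $K(h,g)\bar s$ has mean $(Kb)(h)$.
- By (4), $\mathbb E[Y_eu_e(g)]=\delta_e\sqrt{v_e}$, so $\mathbb EX=Jb$.

As $K+J=I$, the estimate is valid.

*Range.* By (7) and (8),

$$|K(h,g)|\,\bar s\le\rho\sqrt{K(h,h)K(g,g)}\le\sigma/\gamma .$$

Cauchy–Schwarz gives $X(h)^2\le\Gamma(g,g)\,(J\Gamma J)(h,h)\le(\sigma/\gamma)^2$. The first term of $\widehat\ell_h$ is nonnegative, so $\eta\widehat\ell_h\ge-2\eta\sigma/\gamma=-1$.

*Second moment.* We bound $\mathbb E\sum_hq_h(\cdot)^2$ for each term, using $q\le2p$. The first term contributes at most $2\rho^2\le2\rho\sigma$. The second contributes at most $2\rho^2\operatorname{tr}K^2\le\rho\sigma/2$. For the third, every unit vector $f\in L^2(p)$ satisfies

$$\langle f,X\rangle_p^2\le\Gamma(g,g)\,\langle f,J\Gamma Jf\rangle_p\le\Gamma(g,g)\,\rho/4 .$$

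So the third term contributes at most $2\,\mathbb E\|X\|_p^2\le\rho\sigma/2$. Minkowski's inequality gives $\mathbb E\sum_hq_h\widehat\ell_h^{\,2}\le8\rho\sigma$.

Deploying $p$ in place of $q$ costs at most $\gamma\rho$ per round. By (6),

$$\mathcal R_T\le\frac{\log H}\eta+10\eta\rho\sigma T=2\sqrt{10\rho\sigma T\log H}.$$

Finally, (2) gives $\sigma\le\sqrt n\,\rho$. □

**Proof of Theorem 6.1.** Assume $\log H\le4T$, since otherwise the bound is trivial. Use exponential weights with $\eta=\sqrt{\log H/T}/(4\rho)$, and deploy $g\sim q$. Independently draw an ordered pair $e$ with probability $\pi_e=R_e^2/\|R\|_F^2$ and ask for $Z_e$. Note that $|R_e|<1$ on $\mathcal I$. With $c_{he}=R_e(\Sigma_{h,e}-R_e)/n^2$, define

$$W_h=\frac{|c_{he}|-c_{he}Y_eZ_e}{\pi_e(1+R_eZ_e)},\qquad \widehat\ell_h=s_h(Y)+W_h-\sum_{e'}|c_{he'}|,$$

where $W_h=0$ if $e\notin\mathcal I$.

Averaged over $g$, the pair $(Z_i,Z_j)$ takes the value $(z,z')$ with probability $(1+zz'R_{ij})/4$. Summing over the four cells gives, for fixed $e\in\mathcal I$,

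$$\mathbb E\frac1{1+R_eZ_e}=1,\qquad \mathbb E\frac{Y_eZ_e}{1+R_eZ_e}=\delta_e,\qquad \mathbb E\frac1{(1+R_eZ_e)^2}=\frac1{1-R_e^2}.$$

We have $c_{he}=0$ when $e\notin\mathcal I$ or $\pi_e=0$. So (3) yields $\mathbb E\widehat\ell_h=r_h+n^{-2}\sum_eR_e^2\delta_e$, and the estimate is valid.

By (2) and convexity, $\|R\|_F^2\le n^2\rho$ and $\sum_e|c_{he}|\le2\rho$. Since $W_h\ge0$, it follows that $\eta\widehat\ell_h\ge-1$.

Let $v_e$ be the variance of $\Sigma_{h,e}$ under $h\sim q$. The inequality $v_e+R_e^2\le1$ implies $v_e/(1-R_e^2)\le v_e+R_e^2$ on $\mathcal I$. Hence

$$\sum_hq_h\mathbb EW_h^2\le\frac{4\|R\|_F^2}{n^4}\sum_{e\in\mathcal I}\frac{v_e}{1-R_e^2}\le\frac{4\|R\|_F^2}{n^4}\sum_hq_h\|\Sigma_h\|_F^2\le4\rho^2.$$

Because $|\widehat\ell_h-W_h|\le2\rho$, we get $\sum_hq_h\mathbb E\widehat\ell_h^{\,2}\le16\rho^2$. Now apply (6). □

## D Proofs of the lower bounds

Index the units by a vector space $G$ over $\mathbb F_2$ with $|G|=n$. For $x\in G$, let $\chi_x=((-1)^{x\cdot i})_{i\in G}$. These vectors are orthogonal, and $\chi_x\odot\chi_{x'}=\chi_{x+x'}$. Densities on $G$ are taken relative to the uniform law, and $\operatorname{avg}$ denotes the uniform average.

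We draw cohorts independently from a prior. A lower bound on prior-averaged regret against one fixed design then implies the same bound for some deterministic sequence.

**Proof of Theorem 5.1.**

*Parameters.* Choose a power of four $m\ge4$, an even integer $k$, and a length $L$. Identify the $H$ labels with distinct words in $\{1,\dots,k\}^L$, and let $d(g,h)$ be Hamming distance.

- In case (a), take $L=1$, $k=2H$, and $H^3\le m<4H^3$.
- In case (b), take $m=4$, $k=2$, $L=6\lceil\log_2H\rceil$, and words at pairwise distance at least $L/4$. The Gilbert–Varshamov bound supplies at least $2^{0.18L}\ge H$ such words.
- In case (c), take $L=1$, $k=2H$, and $16H\le m<64H$.

In every case $T\ge\max\{H^3,Hm^L\}$. In cases (a) and (b), $m^{d(g,h)}\ge H^3$ for $g\ne h$. Put

$$\epsilon=m^{-L/2},\qquad\Delta=\tfrac18\sqrt{H/T},\qquad\theta=\Delta/\epsilon,$$

so that $\Delta\le\theta\le1/8$.

*Algebra.* Let $V$ be the $\mathbb F_2$-space of size $m$. Write $v=(v',v'')$ with halves of equal length, and put

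$$\phi(v)=(-1)^{v'\cdot v''},\qquad [u,v]=u'\cdot v''+u''\cdot v' .$$

Then $\phi(u+v)=\phi(u)\phi(v)(-1)^{[u,v]}$, and $\phi$ has mean $m^{-1/2}$. Hence, for uniform $v\in V$ and any $y,\tilde y\in V$,

$$\mathbb E_v\,\phi(v)(-1)^{[v,y]}=m^{-1/2}\phi(y),\qquad \mathbb E_v\,\phi(v)(-1)^{[v,y]}\phi(\tilde y+v)=\phi(\tilde y)\mathbf 1\{y=\tilde y\}. \tag{9}$$

Take $G=\mathbb F_2\times(V^k)^L$, with coordinates $x_0$ and $x^l_j$. In case (b), $|G|\le2(2H)^{24}$. For a larger power of two $n$, append coordinates on which nothing below depends. Define

$$y_j^l=\sum_{j'\ne j}x^l_{j'},\qquad F=(-1)^{x_0+\sum_l\sum_{j<j'}[x_j^l,x_{j'}^l]},\qquad \kappa_h=F\prod_l\phi(y^l_{h_l}).$$

Because $k$ is even, the map $(x_j^l)_j\mapsto(y_j^l)_j$ is an involution. So for uniform $x$, the $y_j^l$ are independent and uniform. Because of $x_0$, the sign $F$ is fair and independent of them. Thus $F$ and $\kappa_h$ are orthogonal to every function of $y$, and

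$$\operatorname{avg}(F\kappa_h)=\epsilon,\qquad\operatorname{avg}(\kappa_g\kappa_h)=m^{-d(g,h)}. \tag{10}$$

Let $G_h$ be the subgroup of vectors $\xi$ supported on the coordinates $\xi_0,\xi^1_{h_1},\dots,\xi^L_{h_L}$. Define

$$\psi_h(\xi)=(-1)^{\xi_0}\prod_l\phi(\xi^l_{h_l}),\qquad (S_hf)(x)=\mathbb E_{\xi\sim\mathrm{Unif}(G_h)}\,\psi_h(\xi)f(x+\xi).$$

Adding $v$ to $x_j^l$ has three effects. It multiplies $F$ by $(-1)^{[v,y_j^l]}$, leaves $y_j^l$ unchanged, and adds $v$ to $y^l_{j'}$ for each $j'\ne j$. Applying (9) for each $l$ gives

$$S_hF=\epsilon\kappa_h,\qquad S_h\kappa_g=\epsilon\,\Omega_{gh},\qquad \Omega_{gh}=F\prod_{l:\,g_l\ne h_l}\sqrt m\,\phi(y^l_{g_l})\mathbf 1\{y^l_{g_l}=y^l_{h_l}\}. \tag{11}$$

Also $S_h1=0$. In particular $\Omega_{hh}=F$, while $\Omega_{gh}^2=\Omega_{hg}^2$ is the uniform density on a set of measure $m^{-d(g,h)}$. The masking density is

$$\omega=\binom H2^{-1}\sum_{\{g,h\}:\,g\neq h}\Omega_{gh}^2,$$

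which is a function of $y$.

*Designs.* Put $\lambda_g=1+(F+\kappa_g)/2$, a density with values in $[0,2]$. Design $g$ draws $\zeta$ from $\lambda_g$ and assigns $Z=\pm\chi_\zeta$ with a fair sign. Then $\Sigma_g\chi_x=\lambda_g(x)\chi_x$, so $\Sigma_g\preceq2I$.

*Populations.* Under the prior $\mathbb P^h$, a cohort has one of two types, each with probability $1/2$.

- A *no-effect* cohort has $a=b=\pm\chi_x$ with a fair sign. Here $x$ has the following sub-probability density, of mass $1/2$:
$$\alpha_h=\tfrac14(1+\omega)-\tfrac18F-\tfrac\Delta2\kappa_h\ \ge\ \tfrac1{16}+\tfrac14\omega .$$
- A *pure-effect* cohort has $a=-b=\chi_\xi$. Here $\xi$ has density $1+2\theta\psi_h$ relative to the uniform law on $G_h$.

The null prior $\mathbb P^*$ is the same construction with $\theta=\Delta=0$ and any fixed $h$.

*Risks.* A pure-effect cohort has $\mu=0$, so its risk is zero under every design. A no-effect cohort has $r_g=\lambda_g(x)/n$ and $r_0=1/n$. By (10),

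$$n\,\mathbb E^hr_g=\frac12-\frac{1+\epsilon}{16}-\frac\Delta4\big(\epsilon+m^{-d(g,h)}\big),\qquad n\,\mathbb E^hr_0=\frac12 .$$

Under $\mathbb P^h$, every action other than $h$ is therefore worse than $h$ by at least $3\Delta/(16n)$. Under $\mathbb P^*$, all library designs tie, and the reference is worse by at least $1/(16n)$.

*Observations.* Under a library design $g$, both types give $Y=\pm\chi_x$ with an independent fair sign. For the pure-effect type, $x=\zeta+\xi$. The average of $\lambda_g$ over any coset of $G_h$ is one, because $\xi_0$ is uniform. By (11), this type contributes the sub-probability density

$$\tfrac12+\theta S_h\lambda_g=\tfrac12+\tfrac\Delta2(\kappa_h+\Omega_{gh}).$$

This is at least $3/8$, since the density of $\xi$ is at least $3/4$. Adding $\alpha_h$ cancels the term in $\kappa_h$, so the observed $x$ has density

$$f_{gh}=f_*+\tfrac\Delta2\Omega_{gh}\ \ge\ \tfrac14(1+\omega),\qquad f_*=\tfrac34+\tfrac14\omega-\tfrac18F .$$

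Under $\mathbb P^*$, the density is $f_*$ for every $g$.

*Information.* Let $I_{gh}$ be the Kullback–Leibler divergence from the law of one observation under $\mathbb P^*$ to its law under $\mathbb P^h$, when action $g$ is taken. We use $\mathrm{KL}(f\|f')\le\int(f-f')^2/f'$. For library designs, this gives

$$I_{gh}\le\Delta^2\operatorname{avg}\frac{\Omega_{gh}^2}{1+\omega}.$$

Thus $I_{hh}\le\Delta^2$. For $g\neq h$ we have $\Omega_{gh}^2\le\binom H2\omega$. So in cases (a) and (b),

$$I_{gh}\le\Delta^2\binom H2m^{-d(g,h)}\le\Delta^2/H .$$

In case (c), the scores $\lambda_f(x)/n$ are measurable with respect to the sigma-field $\mathcal A$ generated by $F$ and the signs $\phi(y_j)$. Given $\mathcal A$, the $y_j$ are independent and uniform on level sets of $\phi$. These sets have at least $m/4$ elements, so $|\operatorname{avg}(\Omega_{gh}\mid\mathcal A)|\le4/\sqrt m$ for $g\neq h$. Applying the divergence bound on $\mathcal A$ gives $I_{gh}\le16\Delta^2/m\le\Delta^2/H$.

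Under the reference design, a pure-effect cohort gives a uniform $Y$ under every prior. So $Y$ is a fixed randomized function of the cohort's type and, for the no-effect type, of $x$. By data processing,

$$I_{0h}\le\operatorname{avg}\frac{(\Delta\kappa_h/2)^2}{\alpha_h}\le4\Delta^2 .$$

*Conclusion.* Let $N_g$ count the uses of action $g$. If $\mathbb E^*N_0>\sqrt{HT}$, the regret under $\mathbb P^*$ exceeds $\sqrt{HT}/(16n)$ and we are done.

Otherwise $\mathbb E^*N_0\le T/H$, because $T\ge H^3$. By the chain rule, the divergence between the laws of the learner's history under $\mathbb P^*$ and $\mathbb P^h$ is at most

$$\Delta^2\big(\mathbb E^*N_h+5T/H\big).$$

Its average over $h$ is at most $6\Delta^2T/H=3/32$. Pinsker's and Jensen's inequalities give

$$\frac1H\sum_h\mathbb E^hN_h\le\frac TH+T\sqrt{\frac3{64}}\le\frac{3T}4 .$$

For some $h$, the regret under $\mathbb P^h$ is therefore at least

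$$\frac{3\Delta}{16n}\cdot\frac T4=\frac{3\sqrt{HT}}{512\,n}\ge\frac{\sqrt{HT}}{200\,n}.\qquad\square$$

**Proof of Corollary 5.2.** Apply Theorem 5.1(a) with $\min\{H,\lfloor(T/4)^{1/4}\rfloor\}$ designs, or Theorem 5.1(c) with $\min\{H,\lfloor(T/32)^{1/3}\rfloor\}$ designs. Fill the rest of the library with copies.

The first upper bound is Theorem 4.1. For the second, Theorem C.6 of the CRL paper gives a score-based learner with reference rate $\varepsilon\in(0,1]$ and, when $\Sigma_{th}\preceq2I$,

$$\mathcal R_T\le\frac{\varepsilon T}n+\frac{\log H}\eta+\frac{2\eta T}{\varepsilon n^2}.$$

Optimize $\eta$ and take $\varepsilon=(\log H/T)^{1/3}$. If $T<\log H$, the trivial bound $2T/n$ suffices. □

**Proof of Proposition 6.2.** Choose distinct nonzero $v_1,\dots,v_H\in G$, and let design $h$ pair unit $i$ with unit $i+v_h$. Let $a_t=b_t=\chi_{x_t}$, with the $x_t$ independent and uniform. Then $r_{th}=(1-(-1)^{x_t\cdot v_h})/n$ and $r_{t0}=1/n$. Every learner has mean risk $1/n$ per round, so its average regret is

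$$\frac1n\,\mathbb E\max_h\sum_t(-1)^{x_t\cdot v_h}.$$

The $H$ signs are centered and uncorrelated. By the multivariate central limit theorem and uniform integrability, the expectation divided by $\sqrt T$ converges to the expected maximum of $H$ independent standard normals. That maximum is at least a universal constant times $\sqrt{\log H}$. □
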